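\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[algo2e]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\SetAlCapSkip{1em}

\title{A Center in Every Neighborhood:\\ The Price of Exact Fairness in Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a population of size $n$ and a parameter $k$, Jung, Kannan, and Lutz define an individual's neighborhood to be the smallest ball around her that holds $n/k$ individuals. With only $k$ facilities, some neighborhoods may have to go without one. We ask how many facilities it takes to put one in every neighborhood. In $\R^d$, the standard methods give $O(kd\log k)$ and $2^{O(d)}k$.

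We prove that the answer is $\Theta(kd\min\{d,\log k\})$ when facilities must be placed at the locations of individuals. When they may be placed anywhere, we prove that $(\frac12+o(1))\,kd\ln d$ suffice. Both upper bounds come from polynomial-time algorithms. The second holds for arbitrary measures: for every probability measure on $\R^d$ and every $\varepsilon>0$, some set of at most $(\frac12+o(1))(d\ln d)/\varepsilon$ points meets every ball of measure at least $\varepsilon$. This reduces the dependence on the dimension in linear-size weak $\varepsilon$-nets for balls from exponential to nearly linear. It also extends the best known bound on the density of sphere coverings, including its leading constant, from Lebesgue measure to all measures.
\end{abstract}

\section{Introduction}

A county that builds clinics or polling places would like to promise each resident that one of them will be nearby. What counts as nearby is different downtown and on a farm. Jung, Kannan, and Lutz~\cite{JKL} made the promise precise by letting the population set the scale. If $n$ people are to share $k$ facilities, then a person's \emph{neighborhood} is the smallest ball around her that holds $n/k$ people. A set of facilities, or \emph{centers}, is \emph{$\alpha$-fair} if everyone has a center within $\alpha$ times the radius of her neighborhood. Their ideal is $\alpha=1$, a center in every neighborhood.

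They showed that $k$ centers can always achieve $\alpha=2$ (see also~\cite{CDG}), and that $k$ centers cannot always achieve the ideal, even in the plane. Later work has combined their notion with other clustering and facility location costs, again enlarging the neighborhoods by a constant factor~\cite{MV,CN,VY,DKM}. This enlargement is a real concession, particularly when individuals are points in a feature space. If the population is spread evenly in $\R^d$, then doubling a neighborhood's radius multiplies the number of people in it by $2^d$.

A planner could instead keep the promise and build more facilities. This leads to the problem that we study.

\begin{description}
\item[Exact Fairness:] Given $d$ and $k$, how many centers are needed, in the worst case over populations in $\R^d$, so that every neighborhood contains a center?
\end{description}

Two bounds follow from standard methods. The first uses the fact that each neighborhood holds a $1/k$ fraction of the population. By the $\varepsilon$-net theorem~\cite{HW,KPW}, a random sample of $O(kd\log k)$ individuals is likely to meet all such balls. The logarithm can be removed from $\varepsilon$-nets for disks in the plane~\cite{MSW}. For $d\geq4$, however, Pach and Tardos~\cite{PT} and Kupavskii, Mustafa, and Pach~\cite{KMP} showed that the $\varepsilon$-net theorem is tight for half-spaces, and hence for balls. The second method opens centers greedily, starting from the smallest neighborhoods. A folklore packing argument shows that it opens $2^{O(d)}k$ centers. We know of no earlier bound that is both linear in $k$ and subexponential in $d$. This is so even if centers may be \emph{Steiner points}, that is, arbitrary points of $\R^d$.

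We prove the following.

\begin{itemize}
\item An efficient algorithm achieves exact fairness with $O(kd\min\{d,\log k\})$ centers chosen from the population (Theorem~\ref{thm:exact}). In particular, $O(d^2k)$ centers always suffice.
\item This bound is tight up to an absolute constant, for all $d\geq1$ and all $k\geq2$ (Proposition~\ref{prop:lower}).
\item With Steiner points, an efficient algorithm achieves exact fairness with $(\frac12+o(1))\,kd\ln d$ centers (Theorem~\ref{thm:steiner}).
\item Every probability measure on $\R^d$ has a weak $\varepsilon$-net for balls of size at most $(\frac12+o(1))(d\ln d)/\varepsilon$ (Corollary~\ref{cor:net}).
\item With Steiner points, $\Omega(kd)$ centers can be necessary for every $k\geq3$. Moreover, any improvement of the constant $\frac12$ would improve the best known coverings of $\R^d$ by equal balls (Proposition~\ref{prop:steinerlower}).
\end{itemize}

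The connection to coverings comes from uniform populations. All neighborhoods in such a population have the same radius, so exact fairness asks for a covering of space by equal balls. Let $\theta_d$ be the least density of such a covering. Rogers~\cite{Rogers} proved that $\theta_d\leq(1+o(1))d\ln d$, and Dumer~\cite{Dumer} improved this to $(\frac12+o(1))d\ln d$, which remains the record~\cite{BGLPS}. Coxeter, Few, and Rogers~\cite{CFR} proved that $\theta_d=\Omega(d)$. Theorem~\ref{thm:steiner} says that, to leading order, every population can be served as cheaply as anyone knows how to serve the uniform one.

\section{Defining Exact Fairness}

We write $B_r(x)$ for the closed Euclidean ball of radius $r\geq0$ around $x$. Since the word ``center'' is reserved for facilities, we call $x$ the \emph{midpoint} of this ball. A set $S$ \emph{pierces} a ball if it meets the ball, and \emph{misses} it otherwise.

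A \emph{population} is a multiset $P$ of $n$ points in $\R^d$. For an integer $1\leq k\leq n$, the \emph{neighborhood radius}~\cite{JKL} of $i\in P$ is
\[NR(i)=\min\{r:|B_r(i)\cap P|\geq n/k\}\,,\]
and the neighborhood of $i$ is $B_{NR(i)}(i)$. A set is \emph{$1$-fair} if it pierces every neighborhood. We study two extremal quantities:
\begin{itemize}
\item[] $F_d(k)$, the least $N$ such that every population in $\R^d$ has a $1$-fair set $S\subseteq P$ with $|S|\leq N$;
\item[] $G_d(k)$, the least $N$ such that every population in $\R^d$ has a $1$-fair set $S\subseteq\R^d$ with $|S|\leq N$.
\end{itemize}

Our upper bounds use very little about neighborhoods. Let $\mu$ be a Borel measure on $\R^d$ of total mass $k$, where $k$ need not be an integer, and call a ball \emph{heavy} if its mass is at least $1$. Our algorithms pierce any finite family $\cB$ of heavy balls. To apply them to a population, give each individual mass $k/n$ and let $\cB$ be the family of neighborhoods.

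A \emph{sample of $\nu$ at rate $\lambda$} is a Poisson point process with intensity measure $\lambda\nu$. It has expected size $\lambda\nu(\R^d)$, and it misses a ball $B$ with probability $e^{-\lambda\nu(B)}$. Running times assume unit-cost real arithmetic and unit-cost sampling from standard distributions on the line. All constants hidden by asymptotic notation are absolute.

\begin{example}[Villages]
Suppose that the population consists of $k$ distant villages, each with $n/k$ residents at a single point. Then $k$ centers are necessary and sufficient. A sample at rate $\lambda$ misses $ke^{-\lambda}$ villages in expectation, so sampling alone needs about $k\ln k$ centers. It is much cheaper to sample at a rate independent of $k$ and then serve the missed villages directly.
\end{example}

Load balance is the other goal of~\cite{JKL}, where it is studied experimentally. In the plane, it follows from exact fairness by a standard cone argument.

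\begin{example}[Load balance]
Let $S$ be $1$-fair for a population in $\R^2$, and assign each individual to a nearest center. Fix $s\in S$ and divide $\R^2\setminus\{s\}$ into six half-open sectors of angle $\pi/3$. Among the individuals in one sector who are assigned to $s$, let $i$ be farthest from $s$. Each of these individuals $j$ satisfies $\|i-j\|<\|i-s\|\leq NR(i)$, so there are fewer than $n/k$ of them. Thus $s$ serves fewer than $6n/k$ individuals, apart from those located at $s$ itself.
\end{example}

\section{Theoretical Results}

This section establishes that
\[F_d(k)=\Theta\big(kd\min\{d,\log k\}\big)\]
for all $d\geq1$ and $k\geq2$, and that for all $k$ and all sufficiently large $d$,
\[\lfloor k/3\rfloor(d+1)\leq G_d(k)\leq\Big(\tfrac12d\ln d+O(d\ln\ln d)\Big)k\,.\]

\subsection{A 1-Fair Algorithm}

Both of our algorithms choose a random set of centers and then complete it greedily, using Algorithm~\ref{alg:complete}. Started from $S=\emptyset$, this procedure is the algorithm \textsc{AlphaFairKCenter} of~\cite{JKL} with $\alpha=1$. The strategy of sampling and then repairing goes back to Rogers~\cite{Rogers} and is common in work on $\varepsilon$-nets; see, for example,~\cite{AES}. Our task is to show that the repairs are cheap at a sampling rate that does not grow with $k$.

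\begin{algorithm2e}[h]
\SetAlgoLined
\For{$B\in\cB$, in order of nondecreasing radius}{
 \If{$B\cap S=\emptyset$}{add the midpoint of $B$ to $S$}
}
\Return $S$
\caption{$\textsc{Complete}(\cB,S)$}\label{alg:complete}
\end{algorithm2e}

\begin{algorithm2e}[h]
\SetAlgoLined
$M=\min\{9^d,k\}$\\
$X=$ a sample of $\mu$ at rate $100(d+1)\ln M$\\
\Return $\textsc{Complete}(\cB,X)$
\caption{$\textsc{ExactFairCenters}(\cB,\mu)$}\label{alg:exact}
\end{algorithm2e}

On a population, Algorithm~\ref{alg:exact} returns a subset of $P$ and runs in expected time polynomial in $n$ and $d$.

\begin{theorem}\label{thm:exact}
For all $d\geq1$ and $k\geq2$, \textsc{ExactFairCenters} returns a set that pierces every ball in $\cB$ and has expected size at most $\big(100(d+1)\ln\min\{9^d,k\}+2\big)k$. Hence $F_d(k)=O(kd\min\{d,\log k\})$.
\end{theorem}

The proof uses three lemmas. The first is the double-sampling argument for the $\varepsilon$-net theorem~\cite{HW}, with the unequal sample sizes of Koml\'os, Pach, and Woeginger~\cite{KPW}. We include a proof because we will need the exact exponent.

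\begin{lemma}\label{lem:sample}
Let $\nu$ be a Borel measure on $\R^d$ of total mass at most $M$, where $M\geq1$, and let $\lambda\geq d+1$ and $t\geq2$. Fix a finite family of balls, each of $\nu$-mass at least $a$. A sample $X$ of $\nu$ at rate $\lambda$ misses some ball of the family with probability at most
\[4\left(\frac{et\lambda M}{d+1}\right)^{d+1}e^{-(1-1/t)\lambda a}\,.\]
\end{lemma}

\begin{proof}
Let $X'$ be an independent sample at rate $(t-1)\lambda$, and let $m=\lfloor(t-1)\lambda a\rfloor$. A Poisson variable with integer mean $m$ has median $m$, so each ball of the family contains at least $m$ points of $X'$ with probability at least $1/2$. The probability in the statement is therefore at most twice the probability that some ball contains no point of $X$ and at least $m$ points of the multiset $W=X\cup X'$.

Given $W$, each of its points belongs to $X$ independently with probability $1/t$. Balls in $\R^d$ have VC-dimension $v=d+1$, so they cut out at most $\sum_{j\leq v}\binom{|W|}{j}$ subsets of $W$ (see~\cite{Survey}). A subset with at least $m$ points avoids $X$ with probability at most
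\[e^{-m/t}\leq2e^{-(1-1/t)\lambda a}\,.\]
Finally, $|W|$ is Poisson with mean at most $w=t\lambda M\geq v$, so
\[\E\sum_{j\leq v}\binom{|W|}{j}\leq\sum_{j\leq v}\frac{w^j}{j!}\leq\Big(\frac wv\Big)^v\sum_{j\leq v}\frac{v^j}{j!}\leq\Big(\frac{ew}{v}\Big)^v.\qedhere\]
\end{proof}

Call a ball \emph{patched} if \textsc{Complete} finds it unpierced and adds its midpoint. Call a finite family of balls \emph{separated} if no member contains the midpoint of another. The patched balls are separated: of any two, the later one does not contain the midpoint of the earlier one, and its radius is at least as large. The next lemma is the usual packing argument from the Besicovitch covering theorem; compare~\cite{FL}. By itself, it bounds the number of patched balls by $9^dk$.

\begin{lemma}\label{lem:packing}
For every $z\in\R^d$ and $r\geq0$, a separated family has at most $9^d$ members of radius at least $r$ that meet $B_{3r}(z)$. In particular, no point lies in more than $9^d$ members.
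\end{lemma}

\begin{proof}
Take $z=0$, let $B_{r_i}(x_i)$ be the members in question, and assume that there are at least two. If $r=0$, then they all contain $0$. Separation then forces every $r_i$ to be positive, and we may replace $r$ by $\min_ir_i$. So assume that $r>0$. Note that $\|x_i\|\leq r_i+3r$.

Let $x_i'$ be the point of $B_{4r}(0)$ nearest to $x_i$. We claim that $\|x_i'-x_j'\|>r$ whenever $i\neq j$. Suppose that $\|x_i\|\geq\|x_j\|$. If $\|x_i\|\leq4r$, the claim is immediate from separation. Otherwise, let $s=\max\{\|x_j\|,4r\}$ and $y=sx_i/\|x_i\|$. Then
\[\|y-x_j\|\geq\|x_i-x_j\|-(\|x_i\|-s)>r_i-\|x_i\|+s\geq s-3r\geq s/4\,,\]
and the claim follows because $x_i'-x_j'=(4r/s)(y-x_j)$. The balls $B_{r/2}(x_i')$ are thus disjoint and contained in $B_{9r/2}(0)$. Comparing volumes completes the proof.
\end{proof}

The third lemma is the main step. The $\log k$ in the $\varepsilon$-net theorem is the logarithm of the total mass. We will replace the whole space by a few \emph{districts} whose masses do not grow with $k$. The balls that do not fit into districts lie so close to large amounts of mass that we can afford to serve them greedily.

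\begin{lemma}\label{lem:districts}
The balls of $\cB$ can be classified as crowded or calm, and at most $2k$ Borel sets of mass at most $\min\{9^d,k\}$ can be chosen as districts, so that
\begin{enumerate}
\item[(a)] every separated subfamily of $\cB$ has at most $k$ crowded members, and
\item[(b)] for every calm ball $B$, some district $U$ satisfies $\mu(B\cap U)\geq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the balls as $A_1,A_2,\ldots$ in order of nondecreasing radius, and write $3A_i$ for the ball with the same midpoint as $A_i$ and three times its radius. Starting from $Z_1=\emptyset$, define
\[U_i=3A_i\setminus Z_i\,,\qquad Z_{i+1}=\begin{cases}Z_i\cup3A_i&\text{if }\mu(U_i)>9^d,\\ Z_i&\text{otherwise.}\end{cases}\]
In the first case, call $i$ a \emph{removal step}. Call $A_i$ \emph{crowded} if it meets $Z_{i+1}$, and \emph{calm} otherwise. If $A_i$ is calm, then $i$ is not a removal step, so $\mu(U_i)\leq\min\{9^d,k\}$. In this case we also have $A_i\subseteq U_i$.

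There are at most $k/9^d$ removal steps. Each crowded ball $A_i$ meets $3A_j$ for some removal step $j\leq i$, and its radius is at least that of $A_j$. Lemma~\ref{lem:packing} now gives (a).

To choose the districts, scan the calm balls in \emph{decreasing} order of index. Declare $i$ a \emph{leader} unless some leader $j>i$ satisfies $\mu(A_i\cap U_j)\geq1/2$. The districts are the sets $U_i$ for leaders $i$, so (b) holds by construction.

It remains to count the leaders. We assign to each leader $i$ a set $E_i\subseteq A_i$ of mass greater than $1/2$. If $A_i$ is disjoint from $A_j$ for all leaders $j>i$, let $E_i=A_i$. Otherwise, let $j$ be the least leader greater than $i$ such that $A_j$ meets $A_i$, and let $E_i=A_i\cap Z_j$. In this case $A_i\subseteq3A_j$, so $A_i\setminus E_i=A_i\cap U_j$. This set has mass less than $1/2$ because $i$ is a leader. Hence $\mu(E_i)>1/2$.

Now consider leaders $i<l$. If $A_l$ is disjoint from $A_i$, then it is disjoint from $E_i$. If not, then $l\geq j$ for the leader $j$ chosen above. Thus $E_i\subseteq Z_j\subseteq Z_{l+1}$, and $A_l$ is disjoint from $Z_{l+1}$ because it is calm. In both cases $E_l\cap E_i=\emptyset$. The total mass is $k$, so there are at most $2k$ leaders.
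\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The output clearly pierces every ball, so it suffices to show that at most $2k$ balls are patched in expectation. Apply Lemma~\ref{lem:districts}, whose construction does not depend on $X$. At most $k$ patched balls are crowded.

Say that a district $U$ \emph{fails} if $X$ misses some $B\in\cB$ with $\mu(B\cap U)\geq1/2$. Let $v=d+1$, and apply Lemma~\ref{lem:sample} to the restriction of $\mu$ to $U$, with $a=1/2$ and $t=2$. Since $M\geq2$, we have $200eM\ln M\leq M^{12}$, so $U$ fails with probability at most
\[4(200eM\ln M)^vM^{-25v}\leq4M^{-13v}\,.\]
Every patched calm ball has mass at least $1/2$ in some failed district. No point lies in more than $9^d$ patched balls, so one district accounts for at most $2\cdot9^dM$ of them. Using $16\cdot9^d\leq16^v\leq M^{4v}$, we find that the expected number of patched calm balls is at most
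\[2k\cdot2\cdot9^dM\cdot4M^{-13v}\leq M^{1-9v}k\leq k\,.\qedhere\]
\end{proof}

The theorem also applies when individuals specify their own radii.

\begin{corollary}\label{cor:lp}
Given $n$ points $P\subseteq\R^d$ and arbitrary radii $r_i\geq0$, let $\mathrm{OPT}$ be the least size of a set $S\subseteq P$ that pierces every ball $B_{r_i}(i)$. Such a set of expected size $O(d^2)\cdot\mathrm{OPT}$ can be found in expected time polynomial in $n$ and $d$.
\end{corollary}

\begin{proof}
An optimal solution to the linear programming relaxation is a measure on $P$ of total mass at most $\mathrm{OPT}$ for which all these balls are heavy. Scale it up to total mass $2$ if necessary, and apply Theorem~\ref{thm:exact}.
\end{proof}

By comparison, rounding this linear program with $\varepsilon$-nets gives the ratio $O(d\log\mathrm{OPT})$~\cite{ERS}.

\subsection{Steiner Points}

Allowing Steiner points reduces the factor $d^2$ to about $\frac12d\ln d$. For Lebesgue measure and equal radii, this is Dumer's theorem. We borrow from its proofs~\cite{Dumer,BGLPS} the idea that a unit ball loses very little when it is moved by slightly less than $1/\sqrt d$.

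A general measure presents two further obstacles. First, a point can lie in heavy balls of arbitrarily many different scales. Second, a great deal of mass can lie just outside a heavy ball, so that tiny movements of the ball change its contents in many different ways. We use Steiner points to overcome both.

For the first obstacle, we start from the familiar fact that $O(d)$ distant points pierce any finite family of half-spaces (see~\cite[Section~4]{PT}). Seen from a small ball, a much larger ball resembles a half-space.

\begin{lemma}\label{lem:guards}
Let $d\geq2$. One can efficiently find a set of at most $4dk$ points, called guards, with the following property. If two balls in $\cB$ of positive radius intersect and both are missed by the guards, then the ratio of their radii is less than $36d^2$.
\end{lemma}

\begin{proof}
Fix $z\in\R^d$ and $\delta>0$, and consider the $2d$ points $z\pm2\sqrt d\,\delta e_l$, where $e_1,\ldots,e_d$ is the standard basis. We claim that they pierce every ball $B_r(x)$ that meets $B_\delta(z)$ and has $r\geq2d\delta$. Let $s=\|x-z\|\leq r+\delta$. Some coordinate of $x-z$ has absolute value at least $s/\sqrt d$, so one of the $2d$ points, say $y$, satisfies $\langle y-z,x-z\rangle\geq2\delta s$. Since $|s-2\delta|\leq r-\delta$,
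\[\|x-y\|^2\leq(s-2\delta)^2+4(d-1)\delta^2\leq r^2-2r\delta+(4d-3)\delta^2\leq r^2\,.\]

Say that a ball has \emph{class} $j\in\mathbb Z$ if its radius lies in $((6d)^{j-1},(6d)^j]$. Process the nonempty classes in increasing order. Call a ball of class $j$ \emph{live} if it is missed by the guards placed for smaller classes. Choose a maximal pairwise disjoint family $D_j$ of live balls of class $j$. Around the midpoint $z$ of each member of $D_j$, place $2d$ guards as above, with $\delta=3(6d)^j$.

By maximality, every live ball of class $j$ lies inside one of these balls $B_\delta(z)$. Every ball of class at least $j+2$ has radius greater than $(6d)^{j+1}=2d\delta$. The claim therefore shows that live balls whose classes differ by at least $2$ are disjoint, which gives the bound on the ratio. It also shows that the members of the families $D_j$ with $j$ even are pairwise disjoint, so there are at most $k$ of them. The same holds for odd $j$. Hence there are at most $4dk$ guards.
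\end{proof}

For the second obstacle, we add a sparse sample whose points are randomly perturbed. If a lot of mass lies just outside a ball, then the perturbation carries a constant fraction of that mass inside, and a low sampling rate is enough to pierce the ball. The rate is so low that we can afford a separate sample for each scale.

Let $g$ be a standard Gaussian vector in $\R^d$, and set
\[L=\ln d\,,\qquad\rho=\frac1{L\sqrt d}\,,\qquad\lambda=\tfrac12dL+6d\ln L\,,\qquad c_0=\tfrac12\Pr[-11\leq g_1\leq-10]\,.\]
Let $h$ be uniform in $B_\rho(0)$ and independent of $g$.

\begin{algorithm2e}[h]
\SetAlgoLined
$\Gamma=$ the guards of Lemma~\ref{lem:guards}\\
$X=$ a sample of $\mu$ at rate $\lambda$\\
\For{each $R\in\{2^j:j\in\mathbb Z\}$ such that $\cB$ has a ball with radius in $(R/2,R]$}{
 $\cB_R=$ the balls of $\cB$ that are missed by $\Gamma$ and have radius in $(R/2,R]$\\
 $\mu_R=$ the restriction of $\mu$ to the union of $\cB_R$\\
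 $\nu_R=$ the convolution of $\mu_R$ with the distribution of $R(h+g/d)$\\
 $X_R=$ a sample of $\nu_R$ at rate $2d/(c_0L)$
}
\Return $\textsc{Complete}\big(\cB,\ \Gamma\cup X\cup\bigcup_RX_R\big)$
\caption{$\textsc{SteinerFairCenters}(\cB,\mu)$}\label{alg:steiner}
\end{algorithm2e}

To generate $X_R$, sample $\mu_R$ and move each sampled point by an independent copy of $R(h+g/d)$. On a population, Algorithm~\ref{alg:steiner} therefore runs in expected time polynomial in $n$ and $d$.

\begin{theorem}\label{thm:steiner}
For all $d$ greater than an absolute constant, \textsc{SteinerFairCenters} returns a set that pierces every ball in $\cB$ and has expected size at most
\[\Big(\tfrac12d\ln d+6d\ln\ln d+O(d)\Big)k\,.\]
The same quantity is therefore an upper bound on $G_d(k)$.
\end{theorem}

\begin{proof}
We assume throughout that $d$ is large. Let $k_R$ be the total mass of $\mu_R$, which is also that of $\nu_R$. By Lemma~\ref{lem:guards}, each point lies in the union of $\cB_R$ for only $O(L)$ values of $R$. Hence
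\begin{equation}\label{eq:scales}
\sum_Rk_R=O(Lk)\,,
\end{equation}
and the set passed to \textsc{Complete} has expected size at most $\lambda k+O(dk)$. At most $k$ heavy balls have radius $0$, and every other patched ball belongs to some $\cB_R$. By~\eqref{eq:scales}, it suffices to show that in expectation at most $2k_R$ balls of $\cB_R$ are patched. Fix $R$, and rescale so that $R=1$.

Let $\Sigma$ be the set of multiples of $1/d$ in the interval $(\frac12-\frac2d,\,1+\frac3d)$. Then $|\Sigma|\leq d$, and $s^d\leq e^3$ for all $s\in\Sigma$. For a ball $B=B_r(x)$ in $\cB_1$, define $r^+,r^-\in\Sigma$ by
\[r+\tfrac2d\leq r^+<r+\tfrac3d\,,\qquad r-\tfrac2d\leq r^-<r-\tfrac1d\,.\]
Call $B$ \emph{dense} if $\E_h\,\mu_1(B_{r^+}(x+h))\geq L^2$, and \emph{sparse} otherwise.

\medskip\noindent\textit{A counting principle.}
We count the patched balls of each kind by volume. Let $\nu$ be a measure of total mass $k_1$, and let $0<\eta\leq1/4$. Suppose that, depending on the samples, some pairs $(z,s)\in\R^d\times\Sigma$ are declared \emph{bad}, in such a way that
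\begin{enumerate}
\item[(i)] each pair is bad with probability at most $p$, and is never bad if $\nu(B_s(z))<1/2$;
\item[(ii)] for each patched ball $B_r(x)\in\cB_1$ of the given kind, there is an $s\in\Sigma$ such that $(z,s)$ is bad for at least half of the points $z\in B_\eta(x)$, by volume.
\end{enumerate}
Then the expected number of patched balls of that kind is at most
\begin{equation}\label{eq:count}
4e^3d\,p\,\eta^{-d}\,k_1\,.
\end{equation}
To see this, let $\omega$ be the volume of the unit ball. By Fubini's theorem, $\int\nu(B_s(z))\,dz=k_1s^d\omega$. For each $s\in\Sigma$, the points $z$ with $\nu(B_s(z))\geq1/2$ therefore have volume at most $2e^3k_1\omega$. By (i), the expected volume of the bad pairs, summed over $s$, is at most $2e^3dpk_1\omega$. The patched balls of $\cB_1$ are separated, so their midpoints are more than $1/2$ apart and the balls $B_\eta(x)$ in (ii) are disjoint. Each of them contributes volume at least $\eta^d\omega/2$, which proves~\eqref{eq:count}.

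\medskip\noindent\textit{Sparse balls.}
Let $B=B_r(x)$ be sparse, and let $y\in B$. Since $r>1/2$ and $\rho^2\leq1/d$,
\[(r^+)^2\geq r^2+\tfrac2d\qquad\text{and}\qquad\|x+h-y\|^2\leq r^2+2\langle h,x-y\rangle+\tfrac1d\,.\]
Thus $y$ can lie outside $B_{r^+}(x+h)$ only if $\langle h,x-y\rangle>1/(2d)$. By rotational symmetry, $\E\langle h,x-y\rangle^2\leq\rho^2/d=1/(Ld)^2$, so this event has probability at most $4/L^2$.

Now apply Markov's inequality twice. The probability that more than a $1/L$ fraction of the mass of $B$ lies outside $B_{r^+}(x+h)$ is at most $4/L\leq1/4$. The probability that $\mu_1(B_{r^+}(x+h))>4L^2$ is at most $1/4$. Since $\mu_1(B)=\mu(B)\geq1$, it follows that at least half of the points $z\in B_\rho(x)$ satisfy
\begin{equation}\label{eq:good}
\mu_1(B_s(z))\leq4L^2\qquad\text{and}\qquad\mu_1(B\cap B_s(z))\geq1-1/L
\end{equation}
with $s=r^+$.

Declare $(z,s)$ bad if $X$ misses some $B\in\cB_1$ for which~\eqref{eq:good} holds. Then (ii) holds with $\eta=\rho$. For (i), take $\nu=\mu_1$. A pair can be bad only if $1/2\leq\mu_1(B_s(z))\leq4L^2$. The restriction of $\mu_1$ to $B_s(z)$ is also a restriction of $\mu$, so $X$ contains a sample of it at rate $\lambda$. Apply Lemma~\ref{lem:sample} to this restriction, with $M=4L^2$, $a=1-1/L$, and $t=L$. Since $\lambda\leq dL$, we have $(1-1/L)^2\lambda\geq\lambda-2d$, and we may take
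\[p=4(4eL^4)^{d+1}e^{2d-\lambda}=\exp\big(-\tfrac12dL-2d\ln L+O(d)\big)\,.\]
On the other hand, $\rho^{-d}=\exp(\frac12dL+d\ln L)$. The bound~\eqref{eq:count} is therefore $\exp(-d\ln L+O(d))\,k_1\leq k_1$.

\medskip\noindent\textit{Dense balls.}
Let $B=B_r(x)$ be dense. Since $h$ and $-h$ have the same distribution, the convolution of $\mu_1$ with that distribution gives mass at least $L^2$ to $B_{r^+}(x)$. Consider any point $y\in B_{r^+}(x)$, and choose orthonormal coordinates in which $y-x=(\sigma,0,\ldots,0)$ with $0\leq\sigma\leq r+3/d$. By independence and Markov's inequality, with probability at least $c_0$ we have both $-11\leq g_1\leq-10$ and $\sum_{l\geq2}g_l^2\leq2d$. In that event,
\[\|y+g/d-x\|^2\leq\Big(r-\frac7d\Big)^2+\frac2d\leq\Big(r-\frac3d\Big)^2,\]
where the last step holds because the two squares differ by $\frac4d(2r-\frac{10}d)\geq\frac2d$. Consequently,
\[\nu_1(B_{r-3/d}(x))\geq c_0L^2\,.\]

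Declare $(z,s)$ bad if $\nu_1(B_s(z))\geq c_0L^2$ and $X_1$ misses $B_s(z)$. Since $c_0L^2\geq1/2$, condition (i) holds with $\nu=\nu_1$ and $p=e^{-2dL}=d^{-2d}$. Every $z\in B_{1/d}(x)$ satisfies
\[B_{r-3/d}(x)\subseteq B_{r^-}(z)\subseteq B\,.\]
If $B$ is patched, then $(z,r^-)$ is bad for all such $z$, so (ii) holds with $\eta=1/d$. The bound~\eqref{eq:count} is therefore $4e^3d^{1-d}k_1\leq k_1$. Together with the bound for sparse balls, this completes the proof.
\end{proof}

A \emph{weak $\varepsilon$-net for balls}, with respect to a probability measure on $\R^d$, is a set of points that pierces every ball of measure at least $\varepsilon$.

\begin{corollary}\label{cor:net}
For every Borel probability measure on $\R^d$ and every $0<\varepsilon\leq1$, there is a weak $\varepsilon$-net for balls of size at most $(\frac12+o(1))(d\ln d)/\varepsilon$. The term $o(1)$ depends only on $d$ and tends to $0$ as $d\to\infty$.
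\end{corollary}

\begin{proof}
Scale the measure to have total mass $k=1/\varepsilon$, and let $N$ be the integer part of the bound in Theorem~\ref{thm:steiner}. Every finite family of heavy balls can be pierced by $N$ points. In the compact space $(\R^d\cup\{\infty\})^N$, the tuples that pierce a given heavy ball form a closed set. Any finitely many of these closed sets have a common point, so all of them do.
\end{proof}

\subsection{Lower Bounds}

We show that Theorem~\ref{thm:exact} is tight up to a constant factor and that Theorem~\ref{thm:steiner} is tight up to a factor of $O(\log d)$. In both cases, it is enough to find hard instances with small $k$.

\begin{proposition}\label{prop:copies}
If $k\geq k_0\geq1$, then $F_d(k)\geq\lfloor k/k_0\rfloor F_d(k_0)$ and $G_d(k)\geq\lfloor k/k_0\rfloor G_d(k_0)$. In particular, $F_d(k)\geq k$.
\end{proposition}

\begin{proof}
Take a worst-case population for $k_0$, of size $n_0$. Duplicating every individual does not change the neighborhoods, so we may assume that $n_0\geq k$. Place $\lfloor k/k_0\rfloor$ copies so far apart that the original neighborhoods of different copies are disjoint. The new population has $n/k\leq n_0/k_0$, so each new neighborhood is contained in the corresponding original one. A $1$-fair set for the new population thus contains disjoint $1$-fair sets for all the copies.
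\end{proof}

We use the following theorem of Pach and Tardos~\cite[Theorem~3]{PT}. There is an absolute constant $C>0$ such that, for every sufficiently small $\varepsilon>0$, some finite set $Y\subseteq\R^4$ has this property: any subset of $Y$ that meets every half-space containing at least $\varepsilon|Y|$ points of $Y$ has at least $(C/\varepsilon)\log(1/\varepsilon)$ elements.

This does not immediately give a lower bound for fairness. To turn a ball into a neighborhood we must add an individual at its midpoint, and her location then becomes available as a center. We use additional dimensions to make these locations useless.

\begin{proposition}\label{prop:lower}
For all $d\geq1$ and $k\geq2$, we have $F_d(k)=\Omega(kd\min\{d,\log k\})$.
\end{proposition}

\begin{proof}
Since $F_d(k)\geq k$, we may assume that $d$ is large. Let $b=\lfloor d/10\rfloor$. A \emph{cut} of a finite point set is its intersection with a closed half-space. By the theorem of Pach and Tardos, there is an absolute constant $c>0$ such that, for each $k\geq2$, some finite $Y\subseteq\R^4$ requires $\tau\geq ck\ln k$ of its own points to meet all of its cuts of size at least $2|Y|/k$. (For bounded $k$, a single point serves as $Y$ once $c$ is small enough.)

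We first take a direct sum, following Kupavskii, Mustafa, and Pach~\cite{KMP}. Identify $Y$ with $Y\times\{1\}\subseteq\R^5$, so that every cut has the form $\{y:f(y)\geq0\}$ for a linear function $f$. Let $\hat Y\subseteq\R^{5b}$ consist of $b$ copies of this set in orthogonal coordinate subspaces. Adding the linear functions shows that a union of cuts, one from each copy and possibly empty, is a cut of $\hat Y$.

Call a cut of $\hat Y$ \emph{large} if it has at least $3|\hat Y|/(2k)$ points. A subset of $\hat Y$ with fewer than $b\tau/4$ points has fewer than $\tau$ points in at least $3b/4$ of the copies. In each of these copies, it avoids a cut of size at least $2|Y|/k$. It therefore avoids a large cut of $\hat Y$.

For each large cut $T$, choose a ball $B_{r_T}(x_T)\subseteq\R^{5b}$ whose intersection with $\hat Y$ is $T$. This is possible because $\hat Y$ is finite. Also choose a maximal set $V\subseteq\{\pm1/\sqrt{5b}\}^{5b}$ whose pairwise inner products are less than $1/2$. Its members are unit vectors at pairwise distances greater than $1$. By Hoeffding's inequality, each member has inner product at least $1/2$ with at most an $e^{-5b/8}$ fraction of all these sign vectors. Maximality thus gives $|V|\geq e^{b/2}$.

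We now define a population in $\R^{5b}\times\R^{5b}\subseteq\R^d$, using a large number $\ell$. For each large cut $T$ and each $u\in V$, place one individual at $(x_T,\ell u)$, and say that she has \emph{direction} $u$. Then place equally many individuals at all points of $\hat Y\times\{0\}$, enough to make up at least two thirds of the population and to ensure that $n\geq k$.

Consider the ball of radius $\sqrt{\ell^2+r_T^2}$ around $(x_T,\ell u)$. It meets $\hat Y\times\{0\}$ exactly in $T\times\{0\}$. It therefore holds at least $\frac3{2k}\cdot\frac{2n}3=\frac nk$ individuals, so it contains the neighborhood of $(x_T,\ell u)$. If $\ell$ is large enough, it contains no individual with a direction $u'\neq u$, since such an individual is at distance at least $\ell\|u-u'\|$ from its midpoint.

Let $S\subseteq P$ be $1$-fair, and suppose that $|S|<|V|$. Then some direction $u$ is not represented in $S$. To serve the individuals with direction $u$, the set $S$ must meet $T\times\{0\}$ for every large cut $T$, so $|S|\geq b\tau/4$. We have shown that for every $k\geq2$,
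\[F_d(k)\geq\min\Big\{e^{b/2},\ \tfrac c4\,bk\ln k\Big\}\,.\]
Apply this with $k_0=\min\{k,\lfloor e^{b/4}\rfloor\}$ in place of $k$. For large $d$, the second term is the smaller one, and Proposition~\ref{prop:copies} gives
\[F_d(k)\geq\frac k{2k_0}F_d(k_0)\geq\tfrac c8\,bk\ln k_0=\Omega(kd\min\{d,\log k\})\,.\qedhere\]
\end{proof}

\begin{proposition}\label{prop:steinerlower}
For all $d\geq2$, we have $G_d(k)\geq\lfloor k/3\rfloor(d+1)$ and $\liminf_{k\to\infty}G_d(k)/k\geq\theta_d$.
\end{proposition}

\begin{proof}
We first observe that every probability measure has a weak $\varepsilon$-net for balls of size at most $G_d(k)$ whenever $\varepsilon>1/k$. Given finitely many balls of measure at least $\varepsilon$, form a population from their midpoints and a large number of independent draws from the measure. By the law of large numbers, the draws can be chosen so that each ball holds at least a $1/k$ fraction of the population. Each ball then contains the neighborhood of its midpoint, so $G_d(k)$ points pierce them all. The observation follows by the compactness argument of Corollary~\ref{cor:net}.

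Take the uniform measure on the unit sphere. Any $d$ points lie on a hyperplane. One of the two open sides of this hyperplane has measure at least $1/2$, and so contains a ball of measure at least $2/5$. Since $2/5>1/3$, we get $G_d(3)\geq d+1$. Proposition~\ref{prop:copies} now gives the first bound.

For the second, let $k$ be large, and define $s$ by $(s+2)^d=(k-1)\omega$, where $\omega$ is the volume of the unit ball. Take the uniform measure on $[-1,s+1]^d$. Every unit ball with midpoint in $[0,s]^d$ has measure $1/(k-1)$, so some $G_d(k)$ unit balls cover $[0,s]^d$. Repeating this covering periodically shows that
\[G_d(k)\geq\frac{\theta_ds^d}{\omega}=\theta_d(k-1)\Big(\frac s{s+2}\Big)^d.\]
The last factor tends to $1$ as $k\to\infty$.
\end{proof}

\section{Conclusion}

A center can be placed in every neighborhood at a cost that is linear in $k$ and polynomial in the dimension. For large $k$, the worst-case factor by which the budget must grow is $\Theta(d^2)$ if centers come from the population. It lies between $\Omega(d)$ and $(\frac12+o(1))d\ln d$ if centers may be placed anywhere. The Steiner points proposed for study in~\cite{JKL} thus save a factor of nearly $d$.

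We have not closed the logarithmic gap in the Steiner case. A better upper bound would be progress on the sphere covering problem. A better lower bound might be easier to obtain, since the population can be chosen freely. It would be particularly interesting to know whether uniform populations are the worst case up to a constant factor, that is, whether $G_d(k)=O(\theta_dk)$.

Our absolute constants are large, and the theorems concern the growth with $d$ and $k$. For geographic applications one would like to know the limits of $F_2(k)/k$ and $G_2(k)/k$, which exist by Proposition~\ref{prop:copies} and Theorem~\ref{thm:exact}. Determining them will probably require methods specific to the plane.

\begin{thebibliography}{99}

\bibitem{AES} B.~Aronov, E.~Ezra, and M.~Sharir. Small-size $\varepsilon$-nets for axis-parallel rectangles and boxes. \emph{SIAM J. Comput.}, 39:3248--3282, 2010.

\bibitem{BGLPS} B.~Bukh, J.~Gao, X.~Liu, O.~Pikhurko, and S.~Sun. Covering large-dimensional Euclidean spaces by random translates of a given convex body. arXiv:2510.25685.

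\bibitem{CN} D.~Chakrabarty and M.~Negahbani. Better algorithms for individually fair $k$-clustering. In \emph{NeurIPS}, 2021.

\bibitem{CDG} T.-H.~H. Chan, M.~Dinitz, and A.~Gupta. Spanners with slack. In \emph{ESA}, 2006.

\bibitem{CFR} H.~S.~M. Coxeter, L.~Few, and C.~A. Rogers. Covering space with equal spheres. \emph{Mathematika}, 6:147--157, 1959.

\bibitem{DKM} R.~Dabas, S.~Khuller, and M.~Maiti. Individually fair facility location. arXiv:2611.16138.

\bibitem{Dumer} I.~Dumer. Covering spheres with spheres. \emph{Discrete Comput. Geom.}, 38:665--679, 2007.

\bibitem{ERS} G.~Even, D.~Rawitz, and S.~Shahar. Hitting sets when the VC-dimension is small. \emph{Inform. Process. Lett.}, 95:358--362, 2005.

\bibitem{FL} Z.~F\"uredi and P.~A. Loeb. On the best constant for the Besicovitch covering theorem. \emph{Proc. Amer. Math. Soc.}, 121:1063--1073, 1994.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151, 1987.

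\bibitem{JKL} C.~Jung, S.~Kannan, and N.~Lutz. A center in your neighborhood: Fairness in facility location. arXiv:1908.09041.

\bibitem{KPW} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.}, 7:163--173, 1992.

\bibitem{KMP} A.~Kupavskii, N.~H. Mustafa, and J.~Pach. New lower bounds for $\varepsilon$-nets. In \emph{SoCG}, pages 54:1--54:16, 2016.

\bibitem{MV} S.~Mahabadi and A.~Vakilian. Individual fairness for $k$-clustering. In \emph{ICML}, 2020.

\bibitem{MSW} J.~Matou\v{s}ek, R.~Seidel, and E.~Welzl. How to net a lot with little: Small $\varepsilon$-nets for disks and halfspaces. In \emph{SoCG}, pages 16--22, 1990.

\bibitem{Survey} N.~H. Mustafa and K.~Varadarajan. Epsilon-approximations and epsilon-nets. arXiv:1702.03676.

\bibitem{PT} J.~Pach and G.~Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.}, 26:645--658, 2013. Numbering as in arXiv:1012.1240.

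\bibitem{Rogers} C.~A. Rogers. A note on coverings. \emph{Mathematika}, 4:1--6, 1957.

\bibitem{VY} A.~Vakilian and M.~Yal\c{c}{\i}ner. Improved approximation algorithms for individually fair clustering. In \emph{AISTATS}, 2022.

\end{thebibliography}

\end{document}
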